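# Non-IID Bounds for Quantum Key Distribution from One Inequality of Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-key analyses of quantum key distribution (QKD) must compare an observed count with a random sum of conditional expectations. Mannalath, Zapatero, Tamaki and Curty recently gave bounds for this task that remain tight when the channel model is wrong. We derive these bounds, at full strength and for every mixing distribution, from a single use of the weighted arithmetic–geometric mean inequality followed by Markov's inequality. No conditional moment generating function is estimated and no mixture martingale is constructed. The inequality of means also gives the price of mixing, with the same constant and without the Gaussian-tail estimate used in the original argument.

## Introduction

The length of a QKD key is decided by statistical estimates made from finitely many rounds. Over a satellite link, detections are rare and the loss is hard to predict, so these estimates should be sharp without depending on a forecast of the channel. Since they enter the security claim, their proofs should also be easy to audit.

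Against coherent attacks, the task takes the following form. Random variables $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N\in[0,1]$ are adapted to a filtration $\{\mathcal F_i\}_{i=0}^N$. Fix $[0,1]$-valued versions of $\boldsymbol p_i:=\mathbb E[\boldsymbol\xi_i\mid\mathcal F_{i-1}]$, and put

$$
\boldsymbol\Lambda_N:=\sum_{i=1}^N\boldsymbol\xi_i,\qquad \boldsymbol\mu_N:=\sum_{i=1}^N\boldsymbol p_i .
$$

Each sum is to be bounded in terms of the other, with failure probability at most $\varepsilon$.

The Azuma–Hoeffding inequality [1,2] does this, but poorly for rare events. Kato's inequality [3] handles rare events provided that the count is guessed well in advance. Mannalath, Zapatero, Tamaki and Curty [4, Proposition 1] removed the need for an accurate guess by the method of mixtures [5,6]. Their proof, the only one we know, follows Hoeffding's route [1]; see also Ref. [7]. It normalizes $e^{-\lambda\boldsymbol\xi_i}$ by its conditional expectation and bounds each normalizer by a chord of the exponential. It then combines the rounds through a second convexity estimate, and integrates the resulting martingales over $\lambda$.

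In this Article, we replace these steps by one deterministic inequality. The idea is to use the observations as the *weights* in the arithmetic–geometric mean (AM–GM) inequality. The numbers being averaged are chosen so that the geometric mean produces $\boldsymbol\Lambda_N$, while in the arithmetic mean the observations cancel and leave $\boldsymbol\mu_N$.

The product of affine factors that appears along the way is a betting martingale in the sense of Ref. [8]. For a constant conditional mean, such products have been compared with Bernoulli likelihood ratios before [9]. Closest to our argument is an observation of Storopoli [10, Sec. 4.1], who combines the limit $\lambda\to\infty$ of our product with the unweighted AM–GM inequality to treat the event $\boldsymbol\Lambda_N=0$.

## Results

### Martingale concentration bounds

We keep the notation of Ref. [4]. For $\lambda\ge0$, $s,u\in[0,N]$ and a probability measure $\nu$ on $[0,\infty)$, let

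$$
K_\lambda(s,u):=e^{-\lambda s}\Big[1-(1-e^{-\lambda})\frac uN\Big]^{-N},
\qquad
K_\nu(s,u):=\int K_\lambda(s,u)\,\nu(d\lambda).
\tag{1}
$$

A point mass $\nu$ gives back $K_\lambda$. The uniform distribution on $[A,B]$, with $0\le A<B<\infty$, gives the function called $K_{A,B}$ in Ref. [4]. By inspection, $K_\nu$ is nonincreasing in $s$ and nondecreasing in $u$.

The weighted AM–GM inequality states that $\prod_j z_j^{w_j}\le\sum_j w_jz_j$ for numbers $z_j>0$ and weights $w_j\ge0$ of total one. To apply it, fix $\lambda$ and set

$$
t:=1-e^{-\lambda},\qquad
\mathbf R_i:=\frac{1-t\boldsymbol\xi_i}{1-t\boldsymbol p_i}\in[e^{-\lambda},e^{\lambda}].
\tag{2}
$$

For each $i$, give the number $e^{-\lambda}/\mathbf R_i$ the weight $\boldsymbol\xi_i/N$, and the number $1/\mathbf R_i$ the weight $(1-\boldsymbol\xi_i)/N$. For these $2N$ numbers, AM–GM reads

$$
\left(\frac{e^{-\lambda\boldsymbol\Lambda_N}}{\mathbf R_1\cdots\mathbf R_N}\right)^{1/N}
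\le\frac1N\sum_{i=1}^N\frac{1-t\boldsymbol\xi_i}{\mathbf R_i}
=1-t\,\frac{\boldsymbol\mu_N}{N}.
\tag{3}
$$

This says exactly that $K_\lambda(\boldsymbol\Lambda_N,\boldsymbol\mu_N)\le\mathbf R_1\cdots\mathbf R_N$. The product has mean one, because $\mathbf R_i$ is $\mathcal F_i$-measurable and $\mathbb E[\mathbf R_i\mid\mathcal F_{i-1}]=1$ by linearity. Markov's inequality and Tonelli's theorem therefore give

$$
\mathbb P\big[K_\nu(\boldsymbol\Lambda_N,\boldsymbol\mu_N)\ge1/\varepsilon\big]
\le\varepsilon\int\mathbb E\big[K_\lambda(\boldsymbol\Lambda_N,\boldsymbol\mu_N)\big]\,\nu(d\lambda)
\le\varepsilon .
\tag{4}
$$

This leads to the main result of Ref. [4], which we state for an arbitrary $\nu$.

**Proposition 1.** *Let $\varepsilon\in(0,1)$, let $\nu$ be a probability measure on $[0,\infty)$, and let $\boldsymbol\Lambda_N$ and $\boldsymbol\mu_N$ be as in the Introduction. For $s,u\in[0,N]$, put*

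$$
\begin{aligned}
U_\nu^\mu(s)&:=\inf\big[\{v\in[0,N]:K_\nu(s,v)>1/\varepsilon\}\cup\{N\}\big],\\
L_\nu^\Lambda(u)&:=\sup\big[\{r\in[0,N]:K_\nu(r,u)>1/\varepsilon\}\cup\{0\}\big].
\end{aligned}
$$

*Then*

$$
\mathbb P\big[\boldsymbol\mu_N>U_\nu^\mu(\boldsymbol\Lambda_N)\ \text{ or }\ \boldsymbol\Lambda_N<L_\nu^\Lambda(\boldsymbol\mu_N)\big]\le\varepsilon .
\tag{5}
$$

*The same holds with $(\boldsymbol\Lambda_N,\boldsymbol\mu_N)$ replaced by $(N-\boldsymbol\Lambda_N,N-\boldsymbol\mu_N)$, which bounds $\boldsymbol\mu_N$ from below and $\boldsymbol\Lambda_N$ from above.*

*Proof.* Both boundaries are monotone, hence measurable. If $u>U_\nu^\mu(s)$, then $K_\nu(s,v)>1/\varepsilon$ for some $v<u$. If $s<L_\nu^\Lambda(u)$, then $K_\nu(r,u)>1/\varepsilon$ for some $r>s$. In either case $K_\nu(s,u)>1/\varepsilon$ by monotonicity, so Eq. (4) gives Eq. (5). The last claim is Eq. (5) for the variables $1-\boldsymbol\xi_i$. ∎

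Equations (2)–(4) and the lines above are the entire proof.

### The price of mixing

To judge how tight Proposition 1 is, one compares $K_{A,B}$ with the Bernoulli Kullback–Leibler (KL) divergence. For $0<x\le y<1$, write

$$
D(x\|y):=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},
\qquad
\lambda^*(x,y):=\ln\frac{y(1-x)}{x(1-y)} .
$$

The guarantee obtained in Ref. [4] is that, whenever $\lambda^*(x,y)\in[A,B]$,

$$
K_{A,B}(Nx,Ny)\ge e^{ND(x\|y)}\Big[1+\frac{N(B-A)^2}{2\pi}\Big]^{-1/2}.
\tag{6}
$$

There, the claim is reduced to a truncated Gaussian integral. That integral is rewritten with the error function and estimated by a log-quadratic tail bound of Mastin and Jaillet [11], which is then relaxed to an algebraic expression.

We keep the reduction, but the remaining steps can be avoided. For a Gaussian integral $F(z)=\int_0^z e^{-ch^2}dh$, AM–GM says that $F'/F^3\le z^{-3}$, and integrating this once gives exactly the factor in Eq. (6). Supplemental Material I contains the details and deduces the closed-form mixture bounds of Ref. [4].

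## Discussion

The proof above shares its outer frame with Ref. [4]: a product of mean one, an average over $\lambda$, and Markov's inequality. That frame is classical, and the bounds themselves are due to Ref. [4]. Equation (3) could also be reached by chaining Hoeffding's two convexity estimates. Our contribution is to recognize it as a single instance of AM–GM.

This removes the estimate within each round, so conditional expectations are only taken of affine functions, where they are exact. It also removes the mixture martingale. The normalizers $\mathbb E[e^{-\lambda\boldsymbol\xi_i}\mid\mathcal F_{i-1}]$ are defined only up to a null set for each $\lambda$, so integrating martingales built from them requires jointly measurable versions; compare the hypothesis of Ref. [6, Lemma 2]. In Eq. (4), the integrand is an explicit continuous function of $(\lambda,\boldsymbol\Lambda_N,\boldsymbol\mu_N)$, and the question does not arise.

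The one convexity inequality that remains belongs to the statement itself. As shown in Supplemental Material II, Proposition 1 implies AM–GM, so any proof must use that inequality or reprove it.

## Supplemental Material I: Uniform mixture bounds

Nothing in the Supplemental Material is needed for Proposition 1. In this section, $0\le A<B<\infty$ and $w:=B-A$.

**Proposition S1.** *If $0<x\le y<1$ and $\lambda^*:=\lambda^*(x,y)\in[A,B]$, then Eq. (6) holds.*

*Proof.* For $\lambda=\lambda^*+h$, we have $1-y+ye^{-\lambda}=\frac{1-y}{1-x}(1-x+xe^{-h})$. Substituting in Eq. (1) gives

$$
K_\lambda(Nx,Ny)=e^{ND(x\|y)-N\psi(h)},
\qquad
\psi(h):=hx+\ln(1-x+xe^{-h}).
$$

Here $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=xe^{-h}/(1-x+xe^{-h})$. Hence $\psi(h)\le h^2/8$, which is Hoeffding's lemma [1].

Let $F(z):=\int_0^z e^{-Nh^2/8}\,dh$. Its integrand decreases on $[0,\infty)$, so $F(a)+F(b)\ge F(a+b)$ for $a,b\ge0$. Therefore

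$$
e^{-ND(x\|y)}K_{A,B}(Nx,Ny)\ge\frac{F(\lambda^*-A)+F(B-\lambda^*)}{w}\ge\frac{F(w)}{w}.
\tag{S1}
$$

The arithmetic mean of $e^{-Nh^2/8}$ over $[0,z]$ is at least its geometric mean, so

$$
\frac{F(z)}z\ge e^{-Nz^2/24}=F'(z)^{1/3}.
\tag{S2}
$$

Equivalently, $2F'(z)/F(z)^3\le2/z^3$. Integrating over $[w,\infty)$ and using $F(\infty)^2=2\pi/N$, we get

$$
\frac1{F(w)^2}-\frac N{2\pi}\le\frac1{w^2}.
$$

Thus $F(w)/w\ge[1+Nw^2/(2\pi)]^{-1/2}$, and Eq. (S1) finishes the proof. ∎

The inequality in Eq. (S2) is a known elementary bound on the error function; see Ref. [12, Sec. 7.3]. Used directly, it is very weak for large $z$. The gain comes from reading it as a differential inequality.

### Closed-form rational bounds

For $\varepsilon\in(0,1)$, define

$$
\kappa:=\frac2{9N}\ln\frac{\sqrt{1+Nw^2/(2\pi)}}{\varepsilon}>0,
\qquad
Q(x,y):=(y-x)^2-\kappa(x+2y)(3-x-2y).
$$

In each variable, $Q$ is a quadratic with positive leading coefficient, and $Q(z,z)<0$ for $0<z<1$. Hence, for $x,y\in(0,1)$, the larger root $\gamma(x)$ of $Q(x,\cdot)$ exceeds $x$, and the smaller root $\zeta(y)$ of $Q(\cdot,y)$ lies below $y$.

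**Proposition S2.** *For $x,y\in[0,1]$, put*

$$
U^{\mathrm{rat}}(Nx):=
\begin{cases}
N\gamma(x),&\text{if }0<x<\frac{1-2\kappa}{1+\kappa}\text{ and }\lambda^*(x,\gamma(x))\in[A,B],\\
N,&\text{otherwise,}
\end{cases}
$$

$$
L^{\mathrm{rat}}(Ny):=
\begin{cases}
N\zeta(y),&\text{if }\frac{6\kappa}{1+4\kappa}<y<1\text{ and }\lambda^*(\zeta(y),y)\in[A,B],\\
0,&\text{otherwise.}
\end{cases}
$$

*Then the conclusions of Proposition 1 hold with $U^{\mathrm{rat}}$ and $L^{\mathrm{rat}}$ in place of $U_\nu^\mu$ and $L_\nu^\Lambda$.*

*Proof.* The trivial values $N$ and $0$ are never violated. Since

$$
Q(x,1)=(1-x)[1-2\kappa-(1+\kappa)x],\qquad Q(0,y)=y[(1+4\kappa)y-6\kappa],
$$

the nontrivial branches have $\gamma(x)<1$ and $\zeta(y)>0$. Each of their boundary points $(x,y)$ thus satisfies $0<x<y<1$, $Q(x,y)=0$ and $\lambda^*(x,y)\in[A,B]$.

The function $D(\cdot\|y)$ and its derivative vanish at $y$, and its second derivative $g(z)=1/z+1/(1-z)$ is convex. The probability density $2(1-\tau)$ on $[0,1]$ has mean $1/3$. At a boundary point, Taylor's formula and Jensen's inequality therefore give

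$$
\begin{aligned}
D(x\|y)&=\frac{(y-x)^2}2\int_0^1 2(1-\tau)\,g\big(y+\tau(x-y)\big)\,d\tau\\
&\ge\frac{(y-x)^2}2\,g\Big(\frac{x+2y}3\Big)
=\frac{9(y-x)^2}{2(x+2y)(3-x-2y)}=\frac{9\kappa}2 .
\end{aligned}
\tag{S3}
$$

By Proposition S1, $K_{A,B}(Nx,Ny)\ge1/\varepsilon$ at every such point. By monotonicity, a violation of either bound forces $K_{A,B}(\boldsymbol\Lambda_N,\boldsymbol\mu_N)\ge1/\varepsilon$, and Eq. (4) applies. The complementary claim follows by passing to $1-\boldsymbol\xi_i$. ∎

Because $Q(1-x,1-y)=Q(x,y)$, the complementary bounds are given by the other two roots of $Q$. We thus recover all four bounds of Ref. [4, Proposition S4]. The rational estimate in Eq. (S3) appears in Massart [13], and was used for QKD in Ref. [14]. Its derivation above adapts a standard Taylor–Jensen argument for Bennett's function [15].

## Supplemental Material II: Necessity of the inequality of means

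**Proposition S3.** *The fixed-$\lambda$ case of Proposition 1, restricted to independent binary variables, implies the weighted AM–GM inequality.*

*Proof.* Take $a_1,\dots,a_N\in(0,1)$ with arithmetic mean $\bar a$, and independent binary variables with $\mathbb P[\boldsymbol\xi_i=0]=a_i$. Then $\boldsymbol\mu_N$ equals $u:=N(1-\bar a)$, and $K_\lambda(0,u)\to\bar a^{-N}$ as $\lambda\to\infty$.

Given $\varepsilon\in(\bar a^N,1)$, choose $\lambda$ with $K_\lambda(0,u)>1/\varepsilon$, and let $\nu$ be the point mass at $\lambda$. By continuity, $L_\nu^\Lambda(u)>0$, so Eq. (5) gives

$$
a_1\cdots a_N=\mathbb P[\boldsymbol\Lambda_N=0]\le\varepsilon .
$$

Letting $\varepsilon\downarrow\bar a^N$ yields $a_1\cdots a_N\le\bar a^N$. Scaling extends this to all positive numbers, repeating terms gives rational weights, and continuity gives arbitrary weights. ∎

## References

[1] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

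[2] K. Azuma, Weighted sums of certain dependent random variables, Tohoku Math. J. **19**, 357 (1967).

[3] G. Kato, Concentration inequality using unconfirmed knowledge, arXiv:2002.04357 (2020).

[4] V. Mannalath, V. Zapatero, K. Tamaki, and M. Curty, Quantum key distribution beyond stationary channels, arXiv:2607.17690 (2026).

[5] H. Robbins, Statistical methods related to the law of the iterated logarithm, Ann. Math. Stat. **41**, 1397 (1970).

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Stat. **49**, 1055 (2021); arXiv:1810.08240.

[7] X. Fan, I. Grama, and Q. Liu, Hoeffding's inequality for supermartingales, Stoch. Process. Appl. **122**, 3545 (2012); arXiv:1109.4359.

[8] I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, J. R. Stat. Soc. B **86**, 1 (2024); arXiv:2010.09686.

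[9] F. Orabona and K.-S. Jun, Tight concentrations and confidence sequences from the regret of universal portfolio, IEEE Trans. Inf. Theory **70**, 436 (2024).

[10] J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035 (2026).

[11] A. Mastin and P. Jaillet, Log-quadratic bounds for the Gaussian Q-function, arXiv preprint (2013).

[12] R. M. Howard, Arbitrarily accurate analytical approximations for the error function, arXiv:2012.04466 (2020).

[13] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. **18**, 1269 (1990).

[14] V. Mannalath, V. Zapatero, and M. Curty, Sharp finite statistics for quantum key distribution, arXiv:2410.04095.

[15] D. Pollard, *A User's Guide to Measure Theoretic Probability* (Cambridge University Press, 2002).
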